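# Partial Policy Matching: Deep Exploration from Low-Order Marginals of the Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling for reinforcement learning (PSRL) explores deeply because its actions in different states are dependent. We determine how much of this dependence an agent needs to know. Consider episodes of length $H$ with two actions, and an agent that is told only the posterior joint law of the optimal actions at every $k$ states. Suppose PSRL follows some path with probability $p\le 1/2$. We find the largest probability with which the agent can be guaranteed to follow it too. For fixed $k\ge2$, its negative logarithm is $\min\{H,p^{-1/\lfloor k/2\rfloor}\}$ up to a factor $O(\log H)$. For $k+1=\lfloor H^\kappa\rfloor$ and $p=H^{-c}$, with $\kappa,c>0$ fixed, the probability is $H^{-\gamma+o(1)}$, where

$$\gamma=c+(1-2\kappa)_+\lfloor c/(2\kappa)\rfloor .$$

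The same rates govern worst-case learning time on goal-reaching tasks whose solution has prior probability $p$. For $\kappa<1/2$, one sample from a model with all the correct marginals can fail with overwhelming probability. Yet a majority vote among a constant number of samples from any such model follows the path with inverse-polynomial probability. These path guarantees hold for arbitrary dynamics and any finite number of states.

## 1 Introduction

When rewards are sparse, an agent may have to take a long sequence of specific actions before it learns anything. PSRL (Strens, 2000; Osband et al., 2013) does so by drawing a whole policy from the posterior over optimal policies. Exact PSRL is increasingly well understood (Goo and Hong, 2026), but in large problems it must be approximated. We therefore need to know which of its properties an approximation has to keep.

Janz et al. (2019) identified two extremes. They proved that a Q function model with independent, symmetric marginals centred at a common value in each state executes any given $H$ actions with probability at most $2^{-H}$. As a remedy they proposed *policy matching*, which asks the model to reproduce the entire distribution over greedy policies. That distribution has exponentially many parameters. What can realistically be fitted or tested is the joint law of the actions at a few states at a time.

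We study the range between these extremes, in which the joint laws at every $k$ states are known. We:

1. Determine, for two actions, how well any agent can reproduce the paths of PSRL from this information. The exponent is exact when $k$ and $1/p$ are powers of $H$. For fixed $k$ it is tight up to a logarithmic factor.
2. Show that majority voting repairs every model with the correct marginals when $k$ and $1/p$ are powers of $H$, and find the threshold for the number of votes. Voting also tolerates tied optimal actions and approximate matching.
3. Obtain the corresponding learning times for goal-reaching tasks. The lower bounds hold even for agents that know the dynamics and remember all their experience.

## 2 Background

We consider episodic Markov decision processes (MDPs) with $A\ge2$ actions and a finite state space divided into layers $1,\dots,H$, where $H\ge2$. Each step either moves to the next layer or ends the episode. A policy $\pi$ maps states to actions. Logarithms are natural unless marked otherwise.

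Let $\pi^\star$ be the optimal policy under a fixed tie-breaking rule, and let $\mu$ be its posterior law. PSRL follows a sample from $\mu$ for one episode. A randomised value function method (Osband et al., 2019) instead follows a sample from $\nu$, the law of the greedy policy of a random Q function. Every distribution over policies can occur as $\mu$ or $\nu$, since $\pi$ is the unique optimal and greedy policy for the function $-\mathbf 1\{a\ne\pi(s)\}$.

A *path* is a sequence $\tau=(s_1,a_1,\dots,s_h,a_h)$ with $h\le H$ and $s_i$ in layer $i$. Its *weight* under $\mu$ is

$$\mu(\tau)=\mu\{\pi:\pi(s_i)=a_i\text{ for all }i\le h\}.$$

A *strategy* is any randomised, history-dependent way of acting within an episode. Its weight $\alpha(\tau)$ is the probability that it answers $a_1,\dots,a_h$ when shown $s_1,\dots,s_h$ in turn. In any MDP, the probability of traversing a path is its weight times a factor that depends only on the dynamics. A comparison of weights therefore applies to all MDPs at once.

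Our running example is the *binary tree MDP* of Janz et al. (2019). It has one non-terminal state per layer. In each, one action moves up and the other ends the episode, and the labels of these actions vary between states. Solving the tree means moving up $H$ times.

## 3 Exploration under partial policy matching

**Definition 1 (Order-$k$ matching).** The *order-$k$ marginals* of $\mu$ are the laws of $(\pi(s))_{s\in J}$ for all sets $J$ of at most $k$ states. A model $\nu$ *matches $\mu$ to order $k$* if their order-$k$ marginals agree.

Matching to order $H$ preserves every path weight, and so reproduces PSRL. At lower orders, following a single sample can be disastrous. We state this for a majority vote among $2j-1$ samples, so that $j=1$ is the usual algorithm.

**Proposition 1.** *For all $k\ge1$ there are $\mu$ and $\nu$ on the binary tree, matching to order $k$, such that a sample from $\mu$ solves the tree with probability at least $1/(k+1)$, while for every $j\ge1$ the statewise majority of $2j-1$ independent samples from $\nu$ solves it with probability at most $\exp(-H(k+1)^{-2j})$.*

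This leaves open whether the marginals lack the necessary information or are merely used badly. To decide, we allow them to be used in any way.

**Definition 2 (Order-$k$ rule).** An *order-$k$ rule* maps the order-$k$ marginals of $\mu$ to a strategy. It *converts $p$ to $\rho$* if, for every $\mu$ and every path $\tau$,

$$\mu(\tau)\ge p\quad\Longrightarrow\quad\alpha(\tau)\ge\rho .$$

Let $\rho_k(H,p)$ be the supremum of the $\rho$ for which such a rule exists on every state space with $H$ layers and two actions. The rule may depend on $k$, $H$ and $p$.

**Theorem 2.** *Let $0<p\le1/2$.*

*(i) $\rho_1(H,p)=2^{-H}$.*

*(ii) For $k\ge2$ and $t=\lfloor k/2\rfloor$,*

$$\tfrac18\min\{H,\,p^{-1/t}\}\;\le\;\log_2\frac1{\rho_k(H,p)}\;\le\;\min\{H,\;t\,p^{-1/t}\log_2(H+1)\}.$$

*(iii) Fix $\kappa,c>0$, and let $k+1=\lfloor H^\kappa\rfloor$ and $p=H^{-c}$. As $H\to\infty$,*

$$\rho_k(H,p)=H^{-\gamma+o(1)},\qquad\gamma=c+(1-2\kappa)_+\Big\lfloor\frac c{2\kappa}\Big\rfloor .$$

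For $k$ below $\sqrt H$, part (iii) says that each full factor of $k^2$ in $1/p$ costs a further factor of about $H/k^2$. In particular, there is no polynomial loss relative to PSRL exactly when $\kappa\ge1/2$ or $\kappa>c/2$. Table 1 gives an example.

| Order $k$ | $1/\rho_k(H,1/H)$ |
|---|---|
| $1$ | $2^H$ |
| $2$ or $3$ | $2^{\Theta(H)}$ |
| $4$ or $5$ | $\exp(H^{1/2+o(1)})$ |
| about $H^{0.2}$ | $H^{2.2+o(1)}$ |
| about $H^{0.3}$ | $H^{1.4+o(1)}$ |
| about $H^{0.5}$ | $H^{1+o(1)}$ |

*Table 1: Worst-case number of attempts the best rule needs to follow a path that PSRL follows once in $H$ attempts.*

Section 4 constructs rules that attain these rates, and section 5 gives the hard instances. The theorem is assembled in appendix A.

## 4 Exploring with a partially matched model

### 4.1 The reliable component

Fix a non-empty set $I$ of states and a set $C(s)$ of acceptable actions for each $s\in I$. A policy *errs* at $s\in I$ if $\pi(s)\notin C(s)$. Samples from a partially matched model may almost always err somewhere. The next lemma shows that the model nonetheless has a sizeable component that rarely errs at any particular state.

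**Lemma 3.** *Let $0<p\le1$, and suppose that one of the following holds.*

*(a) $\nu$ matches to order $k$ some $\mu$ whose samples err nowhere with probability at least $p$. In this case put $q=\big(\log(8/p)/(2k)\big)^2$.*

*(b) For every set of at most $k$ states in $I$, a sample from $\nu$ errs at none of them with probability at least $p$. In this case put $q=\log(2/p)/k$.*

*Then $\nu=\frac p2\nu'+(1-\frac p2)\nu''$ for distributions $\nu',\nu''$ with $\nu'\{\pi\text{ errs at }s\}\le q$ for every $s\in I$.*

The bound $q$ does not depend on the size of $I$. Case (b) covers approximate matching. Suppose samples from $\mu$ err nowhere with probability $p_0$. Then (b) holds with $p=\varepsilon p_0$ if each order-$k$ marginal of $\nu$ is at least $\varepsilon$ times that of $\mu$. It holds with $p=p_0-\delta$ if these marginals are within total variation distance $\delta<p_0$.

### 4.2 Voting

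The lemma suggests a simple change to randomised value function methods. At the start of an episode, draw $\ell$ Q functions independently. In each state, take the action that is greedy for the largest number of them, breaking ties arbitrarily.

**Theorem 4.** *Assume (a) or (b) of lemma 3. Let $j\ge1$ be an integer with $|I|(eAq)^j\le1/2$, and let $\ell=A(j-1)+1$. Then the plurality vote of $\ell$ independent samples from $\nu$ errs nowhere with probability at least $\frac12(p/2)^\ell$.*

*Proof.* With probability $(p/2)^\ell$, all samples come from $\nu'$. Condition on this event, under which they remain independent. The winning action at any state has at least $j$ votes. The vote therefore errs at $s$ only if at least $j$ samples do, which has probability at most $\binom\ell jq^j\le(eAq)^j$. A union bound over $I$ completes the proof. ∎

To follow a path, let $I$ be its states and put $C(s_i)=\{a_i\}$. In the setting of theorem 2(iii), any fixed $j>1/(2\kappa)$ satisfies the hypothesis for large $H$. Thus $2j-1$ votes give weight at least $\frac12(p/2)^{2j-1}$ to every path with $\mu(\tau)\ge p$, whichever matching model is used. By proposition 1, no $j<1/(2\kappa)$ suffices in general.

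Alternatively, let $I$ contain all states and let $C(s)$ be the optimal actions of the true MDP. A policy that errs nowhere is then optimal, however it resolves ties. If $eAq\le1/2$, the number of votes required is $O(A\log(2|I|))$.

### 4.3 Rules that attain the optimal rates

Voting pays a factor of $p$ for each sample. The following rule does better by conditioning on its own earlier decisions, but only on those that were uncertain or surprising.

Choose any $\nu$ with the given marginals, for instance the one of maximum entropy. Take $q$ from lemma 3(a) and a threshold $\zeta$. Define the smoothed policy

$$g_\pi(s,a)=(1-q)\mathbf 1\{\pi(s)=a\}+q/A .$$

The rule keeps a set $J$ of recorded steps, initially empty. At step $h$ it computes the forecast

$$f_h(a)=\frac{\mathbb E_{\pi\sim\nu}\big[g_\pi(s_h,a)\prod_{i\in J}g_\pi(s_i,a_i)\big]}{\mathbb E_{\pi\sim\nu}\big[\prod_{i\in J}g_\pi(s_i,a_i)\big]}$$

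and lets $a^\star$ be the first maximiser of $f_h$. It then acts as follows.

- If $f_h(a^\star)<1-\zeta$, it draws $a_h$ from $f_h$ and records the step.
- Otherwise, with probability $1-1/H$, it plays $a^\star$ and records nothing. With probability $1/H$ it *deviates*: it draws $a_h$ from $f_h$ conditioned on $a_h\ne a^\star$, and records the step.

**Proposition 5.** *Suppose $q\le1/2$, and put $u=q(2+\log(A/q))$. Let $\zeta\in[1/H,1/2]$ with $\zeta>u$, and put $B=\log(2/p)/(1-u/\zeta)$. Then this rule converts $p$ to*

$$\tfrac14\,e^{-B}\,(H\zeta)^{-\lfloor B/\log(1/\zeta)\rfloor}.$$

When $k$ is small compared with $\log(1/p)$, lemma 3 gives no information. A mistake bound from online learning covers this range.

**Proposition 6.** *For two actions, $k\ge2$ and $t=\lfloor k/2\rfloor$, some order-$k$ rule converts $p$ to $(H+1)^{-t\,p^{-1/t}}$.*

For example, order $2\lceil\log(1/p)\rceil$ already guarantees weight $(H+1)^{-e\lceil\log(1/p)\rceil}$ when $p<1$.

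### 4.4 Comparison to existing methods

The closest mathematical work is approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996; see also Bogdanov et al., 2016). It shows that order about $\sqrt H$ is the threshold for approximating the probability of an intersection of $H$ events. The single-sample cases of proposition 1 and theorem 4 are essentially translations of that result. Our contribution lies below this threshold, where the probability of a path can no longer be estimated but the path can still be followed. Population recovery (Wigderson and Yehudayoff, 2012) also identifies heavy atoms from partial views, with the aim of estimating their probabilities.

Several of our tools are borrowed. The combination of minimax and majority voting comes from boosting and hard-core constructions (Impagliazzo, 1995; Freund and Schapire, 1996). Proposition 6 uses the algorithm of Littlestone (1988), in the form for partial concepts (Alon et al., 2021), together with the device of guessing its mistakes (Ben-David et al., 2009). The reweighting of moment-matched measures in proposition 7(c) follows an idea of Wu and Yang (2016).

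Within reinforcement learning, votes over Q function ensembles have been used empirically by Osband et al. (2016) and Chen et al. (2017). Wen et al. (2021) show that marginal predictions can be insufficient for good decisions, and relate joint predictions to regret in bandits. Lee et al. (2023) recover PSRL by predicting each optimal action from all earlier ones in the episode, which uses order-$H$ information. Tarbouriech et al. (2023) explore with a Markov policy built from the probability that a state-action pair lies on an optimal trajectory. This does not conflict with theorem 2(i), because that probability is not determined by the order-one marginals of $\pi^\star$.

## 5 Hard instances and learning time

### 5.1 Binary tree MDP

With one state per layer and two actions, policies and full paths are both strings in $\{0,1\}^H$.

**Definition 3 (Confusable set).** A set $Z\subseteq\{0,1\}^H$ is *$(k,p)$-confusable* if there are distributions $(\mu_z)_{z\in Z}$ with identical order-$k$ marginals and $\mu_z(z)\ge p$ for every $z\in Z$.

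An order-$k$ rule uses the same strategy for all the $\mu_z$, so it gives weight at most $1/|Z|$ to some $z\in Z$. Hence

$$\rho_k(H,p)\le1/|Z|.\tag{1}$$

On the tree in which action $z_h$ moves up at layer $h$, the rule succeeds with probability at most $1/|Z|$, while PSRL succeeds with probability at least $p$.

**Proposition 7.** *Let $0<p\le1/2$. There is a $(k,p)$-confusable set $Z$ with:*

*(a) $|Z|=2^H$, if $k=1$;*

*(b) $\log_2|Z|\ge\frac18\min\{H,p^{-1/t}\}$, if $k\ge2$ and $t=\lfloor k/2\rfloor$;*

*(c) $|Z|=n^r2^m$, for any integers $n\ge1$ and $r,m\ge0$ with $rn+m\le H$ and $p\le(k+1)^{-2r}2^{-m}$.*

### 5.2 Learning time

We now let the posterior change between episodes. A *task of weight $p$* consists of a prior, a set of goal state-action pairs, and an event $\mathcal G$ about the unknown MDP with prior probability at least $p$. On $\mathcal G$, the optimal policy equals one fixed policy $z$ and reaches a goal almost surely. An agent's *learning time* is the median number of episodes until it first reaches a goal, conditional on $\mathcal G$.

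**Theorem 8.** *Let $0<p\le1/2$.*

*(a) An agent that applies a rule converting $p/4$ to $\rho$ to its current posterior in every episode has learning time at most $\lceil2/\rho\rceil$ on every task of weight $p$. In particular, PSRL has learning time at most $\lceil8/p\rceil$.*

*(b) Let $Z$ be $(k,p)$-confusable. There is a family of $|Z|$ tasks of weight $p$, on the complete binary tree of depth $H$, such that every agent that accesses the task's prior and posterior only through order-$k$ marginals has learning time greater than $|Z|/4$ on one of them. The agent may know the dynamics and the family, and may use all of its experience.*

In the setting of theorem 2(iii), the optimal worst-case learning time is therefore $H^{\gamma+o(1)}$, compared with $O(H^c)$ for PSRL. Appendix A shows that replacing $p$ by $p/4$ does not affect the upper bound. Part (b) uses exponentially many states so that the agent cannot discard the posterior and search exhaustively.

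## 6 Conclusion

We have measured the cost of replacing policy matching by matching of limited order. Fixed order can make exploration exponentially slower than PSRL. For paths of inverse-polynomial weight, any order $H^\kappa$ keeps the slowdown polynomial, and a small vote suffices to achieve this. The polynomial loss disappears at order about $\min\{\sqrt H,1/\sqrt p\}$.

The results have three limits. The guarantees concern individual paths and product sets of policies, and we prove no general regret bound. The lower bounds concern marginals of optimal actions, whereas marginals of optimal values can carry more information. Finally, we do not address the computational cost of fitting a matching model or of the rules in section 4.3.

## A Appendix to section 3: proofs of proposition 1 and theorem 2

Write $K=k+1$, and for $i=0,\dots,K-1$ put

$$\theta_i=\sin^2\frac{(2i+1)\pi}{2K},\qquad\theta_i'=\sin^2\frac{i\pi}K .$$

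Let $\mathsf B_\theta$ be the law of a string of independent Bernoulli($\theta$) bits.

**Lemma 9.** *For strings of any length, $\frac1K\sum_i\mathsf B_{\theta_i}$ and $\frac1K\sum_i\mathsf B_{\theta_i'}$ match to order $k$. Moreover $\sum_i1/\theta_i=K^2$, and so $\theta_i\ge K^{-2}$ for every $i$.*

*Proof.* Under $\mathsf B_\theta$, the probability of a pattern on at most $k$ coordinates is a polynomial in $\theta$ of degree at most $k$. Substituting $\theta=(1-\cos\varphi)/2$ gives a trigonometric polynomial of degree less than $K$. Its average over any $K$ equally spaced angles equals its constant term. The two sets of nodes correspond to the angles $(2i+1)\pi/K$ and $2i\pi/K$, which proves the first claim.

The expansion $\csc^2x=\sum_{n\in\mathbb Z}(x+n\pi)^{-2}$ gives $\sum_{i=0}^{K-1}\csc^2(x+i\pi/K)=K^2\csc^2(Kx)$. Setting $x=\pi/(2K)$ proves the second claim. ∎

*Proof of proposition 1.* Let bit $0$ denote the action that moves up. Take $\mu=\frac1K\sum_i\mathsf B_{\theta'_i}$ and $\nu=\frac1K\sum_i\mathsf B_{\theta_i}$, which match to order $k$ by lemma 9. Since $\theta_0'=0$, a sample from $\mu$ solves the tree with probability at least $1/K$.

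Now condition on the mixture components of the $2j-1$ samples from $\nu$. All their bits are then independent. At each state, the first $j$ samples all choose bit $1$ with probability at least $K^{-2j}$, in which case so does the majority. The vote therefore solves the tree with probability at most $(1-K^{-2j})^H\le\exp(-HK^{-2j})$. ∎

*Proof of theorem 2.* The uniformly random strategy shows that $\rho_k(H,p)\ge2^{-H}$. Parts (i) and (ii) follow from this, proposition 6, inequality (1) and proposition 7(a,b).

For achievability in (iii), we allow any $p=H^{-c+o(1)}$. In proposition 5, both $q$ and $u$ are then $H^{-2\kappa+o(1)}$. Choose $\zeta=\max\{1/H,\,u\log H\}$, which satisfies the hypotheses for large $H$. Since $u/\zeta\to0$,

$$B=(c+o(1))\log H,\qquad \log(1/\zeta)=(\min\{1,2\kappa\}+o(1))\log H,\qquad H\zeta=H^{(1-2\kappa)_++o(1)} .$$

If $\kappa<1/2$, then $\lfloor B/\log(1/\zeta)\rfloor\le\lfloor c/(2\kappa)\rfloor$ for large $H$. If $\kappa\ge1/2$, this integer is bounded and $H\zeta=H^{o(1)}$. In both cases the guaranteed weight is at least $H^{-\gamma-o(1)}$.

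For the converse, let $r=\lfloor c/(2\kappa)\rfloor$ if $\kappa<1/2$, and $r=0$ otherwise. Let $m=\lfloor(c-2\kappa r)\log_2H\rfloor$ and $n=\lfloor(H-m)/\max\{r,1\}\rfloor$. Since $K\le H^\kappa$, we have $K^{-2r}2^{-m}\ge H^{-c}$. For large $H$, proposition 7(c) gives a confusable set of size $n^r2^m=H^{r+c-2\kappa r+o(1)}=H^{\gamma+o(1)}$. Now apply (1). ∎

## B Appendix to section 4

*Proof of lemma 3.* If $q\ge1$, take $\nu'=\nu''=\nu$. Assume $q<1$. For a probability vector $\lambda$ on $I$, define

$$X_\lambda(\pi)=\sum_{s\in I}\lambda_s\mathbf 1\{\pi\text{ errs at }s\}\in[0,1].$$

We first show that

$$\nu\{X_\lambda\le q\}\ge p/2\quad\text{for every }\lambda.\tag{2}$$

In case (a), let $T_k$ be the Chebyshev polynomial of degree $k$. Put $y(x)=(1+q-2x)/(1-q)$ and $F(x)=T_k(y(x))/T_k(y(0))$. For $y\ge1$ we have $T_k(y)\ge\frac12(y+\sqrt{y^2-1})^k$, so

$$T_k(y(0))\ge\frac12\Big(\frac{1+\sqrt q}{1-\sqrt q}\Big)^k\ge\frac12e^{2k\sqrt q}=\frac4p .$$

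The function $y$ maps $[q,1]$ onto $[-1,1]$, and $T_k$ is increasing on $[1,\infty)$. Hence $F(0)=1$, $0\le F\le1$ on $[0,q]$, and $|F|\le p/4$ on $[q,1]$.

Expanding $F(X_\lambda)$ gives a sum of terms that each depend on at most $k$ states. It therefore has the same mean under $\mu$ and $\nu$. Since $\mu\{X_\lambda=0\}\ge p$,

$$p-p/4\le\mathbb E_\mu F(X_\lambda)=\mathbb E_\nu F(X_\lambda)\le\nu\{X_\lambda\le q\}+p/4 ,$$

which gives (2).

In case (b), $\mathbb E_\nu(1-X_\lambda)^k$ is the probability of erring at none of $k$ states drawn independently from $\lambda$, so it is at least $p$. It is also at most $\nu\{X_\lambda\le q\}+e^{-kq}$, and $e^{-kq}=p/2$. This again gives (2).

Let $\mathcal D$ be the compact convex set of distributions $\nu'$ with $\nu'\le(2/p)\nu$. By (2), for each $\lambda$ the distribution $\nu(\,\cdot\mid X_\lambda\le q)$ lies in $\mathcal D$, and $X_\lambda$ has mean at most $q$ under it. The minimax theorem gives

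$$\min_{\nu'\in\mathcal D}\max_\lambda\mathbb E_{\nu'}X_\lambda=\max_\lambda\min_{\nu'\in\mathcal D}\mathbb E_{\nu'}X_\lambda\le q .$$

Take $\nu'$ to be a minimiser on the left, and put $\nu''=(\nu-\frac p2\nu')/(1-\frac p2)$. ∎

*Proof of proposition 5.* Fix a path $\tau$ with $\mu(\tau)\ge p$. When the rule follows $\tau$, the forecasts $f_i$, the final recorded set $J$ and the number $D$ of deviations are all determined by $\tau$ and $\nu$. The recorded forecasts telescope:

$$b:=\sum_{i\in J}\log\frac1{f_i(a_i)}=-\log\mathbb E_\nu\prod_{i\in J}g_\pi(s_i,a_i).$$

Apply lemma 3(a) to the states of $\tau$ with $C(s_i)=\{a_i\}$. If $\pi(s_i)=a_i$, then $-\log g_\pi(s_i,a_i)\le-\log(1-q)\le2q$. Otherwise this quantity equals $\log(A/q)$. Its mean under $\nu'$ is thus at most $u$. From $\nu\ge\frac p2\nu'$ and Jensen's inequality,

$$b\le\log(2/p)+|J|\,u .$$

At a deviation, $f_i(a_i)\le\zeta\le1-\zeta$. At any other recorded step, $f_i(a_i)<1-\zeta$. Therefore $b\ge|J|\zeta$ and $b\ge D\log(1/\zeta)$. The first inequality gives $b\le\log(2/p)+bu/\zeta$, that is, $b\le B$. The second then gives $D\le\lfloor B/\log(1/\zeta)\rfloor$.

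It remains to multiply the probabilities of the actions on $\tau$. The unrecorded steps together contribute at least $(1-1/H)^H\ge1/4$. A deviation contributes

$$\frac{f_i(a_i)}{H(1-f_i(a^\star))}\ge\frac{f_i(a_i)}{H\zeta},$$

and any other recorded step contributes $f_i(a_i)$. Hence $\alpha(\tau)\ge\frac14e^{-b}(H\zeta)^{-D}$. Since $H\zeta\ge1$, the bounds on $b$ and $D$ complete the proof. ∎

*Proof of proposition 6.* Let $W$ be the set of paths that have weight at least $p$ under some distribution with the given marginals. This set depends only on the marginals, and it contains every $\tau$ with $\mu(\tau)\ge p$.

Consider complete binary trees whose internal nodes are labelled by states and whose two outgoing edges are labelled by the two actions. A set $V$ of paths *shatters* such a tree if, for every branch, some path in $V$ contains all the state-action pairs on that branch. Let $\dim V$ be the greatest depth of a shattered tree, with $\dim\emptyset=-1$.

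(I) We show that $\dim W\le t\,p^{-1/t}$. Suppose $W$ shatters a tree of depth $d\ge1$. For a branch $\beta=(s_i,a_i)_{i\le d}$, put

$$Y_\beta(\pi)=\frac1d\sum_{i=1}^d\big(2\cdot\mathbf 1\{\pi(s_i)=a_i\}-1\big).$$

Some distribution with the given marginals has $Y_\beta=1$ with probability at least $p$. Each term in the expansion of $Y_\beta^{2t}$ depends on at most $2t\le k$ states. Hence $\mathbb E_\mu Y_\beta^{2t}\ge p$ for every branch.

For fixed $\pi$ and a uniformly random branch, the $d$ summands are independent uniform signs. The even moments of their sum are at most those of $\mathcal N(0,d)$, so

$$\mathbb E_\beta Y_\beta(\pi)^{2t}\le(2t-1)!!\,d^{-t}\le(t/d)^t,$$

where the last step is the arithmetic–geometric mean inequality. Averaging over both $\pi$ and $\beta$ gives $p\le(t/d)^t$, as claimed.

(II) We construct the rule. If $W$ is empty there is nothing to prove. Otherwise, the rule draws uniformly a set of at most $\dim W$ steps from $\{1,\dots,H\}$. There are at most $(H+1)^{\dim W}$ such sets.

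During the episode, the rule maintains the set $V\subseteq W$ of paths that contain all pairs played so far. At state $s$, let $V_a$ be the paths in $V$ that contain $(s,a)$. The rule predicts the first action maximising $\dim V_a$. It plays the opposite action at the drawn steps and the predicted action at all others.

Consider the predictions made along a path $\tau\in W$. The set $V$ always contains $\tau$, so $\dim V\ge0$. The sets $V_0$ and $V_1$ cannot both have dimension $\dim V$, since $V$ would then shatter a deeper tree. Each disagreement between $\tau$ and the prediction therefore lowers $\dim V$, and there are at most $\dim W$ disagreements. If the drawn set consists of exactly these steps, the rule follows $\tau$. Thus $\alpha(\tau)\ge(H+1)^{-\dim W}$. ∎

## C Appendix to section 5

*Proof of proposition 7.* (a) Let $\mu_z$ be uniform on $z$ and its complement. All order-one marginals are uniform.

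(b) We use the following construction (Alon et al., 1986). If $n+1$ is a power of two, there is a distribution on $\{0,1\}^n$, supported on at most $2(n+1)^t$ points, under which any $2t+1$ or fewer coordinates are independent uniform bits.

Let $y=\min\{H,p^{-1/t}\}$. If $y\le8$, let $Z$ consist of two strings and let both $\mu_z$ be uniform on $Z$. Otherwise, let $n+1$ be the largest power of two not exceeding $y/2$. Then $y/8\le y/4-1\le n\le H$ and $2(n+1)^t\le1/p$, so the distribution above has an atom of mass at least $p$.

Adding a fixed string modulo two moves this atom to any desired $z\in\{0,1\}^n$. It leaves the order-$k$ marginals uniform, since $k\le2t+1$. Padding with zeros gives a confusable set of size $2^n$.

(c) We first treat one block of $n$ bits. By lemma 9, the numbers $\lambda_i=1/(K^2\theta_i)$ sum to one. Let $\nu_0=\sum_i\lambda_i\mathsf B_{\theta_i}$. Fix a position $v\le n$. Separating bit $v$ from the other $n-1$ bits,

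$$\nu_0=\delta_0\otimes\sum_i\lambda_i(1-\theta_i)\mathsf B_{\theta_i}\;+\;\delta_1\otimes K^{-2}\sum_i\mathsf B_{\theta_i}.$$

Define $\mu_v$ by replacing $\theta_i$ with $\theta_i'$ in the second term only. By lemma 9, $\mu_v$ is a probability distribution that matches $\nu_0$ to order $k$. Since $\theta_0'=0$, it gives mass at least $K^{-2}$ to the string whose only non-zero bit is at position $v$.

Now split the $H$ coordinates into $r$ blocks of length $n$, then $m$ free bits, then a remainder fixed at zero. Let $Z$ contain all such strings with exactly one non-zero bit in each block, so that $|Z|=n^r2^m$. If $z$ has these bits at positions $v_1,\dots,v_r$, let $\mu_z$ be the product of $\mu_{v_1},\dots,\mu_{v_r}$ and the uniform distribution on the free bits.

Any $k$ coordinates include at most $k$ from each block, so the order-$k$ marginals of $\mu_z$ do not depend on $z$. Finally, $\mu_z(z)\ge K^{-2r}2^{-m}\ge p$. ∎

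*Proof of theorem 8.* (a) Let $\sigma$ be the first episode at whose start the posterior probability of $\mathcal G$ is below $p/4$. Conditioning on the history at $\sigma$ gives $\mathbb P(\mathcal G,\sigma<\infty)\le p/4$. Hence $\mathbb P(\sigma<\infty\mid\mathcal G)\le1/4$.

In any episode before $\sigma$, every path consistent with $z$ has posterior weight at least $p/4$, so the agent gives it weight at least $\rho$. In any MDP in $\mathcal G$, the agent therefore traverses each full trajectory of $z$ with at least $\rho$ times its probability under $z$. Summing over trajectories, it reaches a goal with conditional probability at least $\rho$.

Given $\mathcal G$, the probability of failing for $T=\lceil2/\rho\rceil$ episodes is thus at most $1/4+(1-\rho)^T\le1/4+e^{-2}<1/2$. For PSRL we have $\alpha=\mu$, so we may take $\rho=p/4$.

(b) The states are the binary strings of length less than $H$, and each action appends its bit. Put $\eta=1/(2H|Z|)$. For $x\in\{0,1\}^H$, define an MDP $M_x$ as follows. At step $h$, an independent coin fires with probability $\eta$. If it fires, the reward is $+1$ when the action equals $x_h$ and $-1$ otherwise. If it does not fire, the reward is zero.

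In task $z$, the goal is the final state-action pair that completes the string $z$. Let $M_z^+$ be $M_z$ with an additional unit reward at the goal. The prior selects $M_z^+$ with probability $p$, and this is the event $\mathcal G$. Otherwise it selects $M_x$ with $x\sim(\mu_z-p\delta_z)/(1-p)$.

The unique optimal policy of $M_x$ plays $x_h$ throughout layer $h$, and that of $M_z^+$ plays $z_h$. Each task therefore has weight $p$, and its optimal string has prior law $\mu_z$. Any $k$ states lie in at most $k$ layers, so the initial order-$k$ marginals are the same in all tasks. Until a coin fires or the goal is reached, all rewards are zero and the observations have the same likelihood under every MDP in the task. The posterior does not change during this time.

Simulate the agent for $T=\lfloor|Z|/4\rfloor$ episodes, giving it zero rewards and the initial marginals throughout. This produces a random list of $T$ strings whose law does not depend on the task. Some $z\in Z$ appears in the list with probability at most $1/4$.

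In task $z$, couple the real run with the simulation. Unless a coin fires, the two runs take the same actions up to and including the first episode that plays $z$. Given $\mathcal G$, the probability of reaching the goal within $T$ episodes is therefore at most $1/4+\eta HT\le3/8$. The learning time is at least $T+1>|Z|/4$. ∎
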